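# Minimax Optimality of a Mixed Sign–t Test for Paired Data at Every Level of Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In paired experiments the noise level often changes from one pair to the next. For Gaussian pairs with a common standardized shift, the paired t-test is optimal when the noise levels are equal, and the sign test is maximin when they are arbitrary. We find the optimal test in between. If the squared coefficient of variation of the noise levels is at most $c$, the largest asymptotic efficiency that any test can guarantee is exactly
$$\frac2\pi+\frac{(1-2/\pi)^2}{1-2/\pi+c}.$$
It is attained by a linear combination of the sum of the signs and the sum of the differences. With a data-driven weight and light clipping, a single test of exact size comes within $O(n^{-1/4})$ of the maximin power, for all $c$ and all effect sizes at once. The least favorable distribution of the noise levels is unique up to scale, and we construct it explicitly.

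## 1 INTRODUCTION

Many experiments measure each of $n$ subjects under two conditions and ask whether the second condition shifts the response. Subjects are rarely alike, so the paired differences $Y_i$ can have very different spreads. Motivated by RNA-Seq data, Zhang, Razaviyayn and Tse [1] studied the model
$$Y_i\sim\mathcal N(\delta\mu_i,\mu_i^2),\qquad i=1,\dots,n.$$
The differences are independent, the scales $\mu_i>0$ are unknown, and the null hypothesis is $\delta=0$.

They obtained two kinds of results. First, when the scales are unrestricted, the sign test is maximin (nearly so in the two-sided case). Second, they measured heterogeneity by $c_v$, the variance of the $\mu_i$ divided by their squared mean. They showed that the paired t-test has asymptotic efficiency $1/(1+c_v)$, against $2/\pi$ for the sign test, so the two tests change places at $c_v=\pi/2-1$.

The first result covers all tests, but only under unlimited heterogeneity. The second covers every level of heterogeneity, but only two tests. This suggests a question: *at a given level of $c_v$, what is the best of all tests?*

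**Example 1.** (The crossing point) Suppose $c_v=\pi/2-1$, as happens when half of the pairs are about 7.2 times as noisy as the rest. Both classical tests have efficiency $2/\pi\approx0.637$. The test in this paper guarantees $4/(\pi+2)\approx0.778$ for all scales with $c_v\le\pi/2-1$, and no test guarantees more. Either classical test needs 22% more pairs to match this guarantee.

**Contributions.** We answer the question for every $c\in[0,\infty]$. Put
$$\lambda(c)=\frac{1-2/\pi}{1-2/\pi+c},\qquad J(c)=\bigl(1-\lambda(c)\bigr)\frac2\pi+\lambda(c).\tag{1}$$
The maximin efficiency over $\{c_v\le c\}$ is $J(c)$. Apart from clipping the largest differences, the optimal statistic is
$$(1-\lambda)\sum_i\operatorname{sgn}(Y_i)+\lambda\,\frac{\sum_iY_i}{\frac1n\sum_i|Y_i|},\qquad\lambda=\lambda(c).\tag{2}$$
The weight can be estimated at no asymptotic cost, so one test serves all values of $c$. Our bounds are uniform in the scales and need no condition on the largest or smallest of them.

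It is easy to see that (2) is the best linear combination of its two terms. The main point is that no other test has a better worst case. To show this, we construct for each finite $c$ a random scale $\mu$ for which the conditional mean of a standard normal $Z$, given $Y=\mu Z$, is *exactly* a linear combination of $\operatorname{sgn}(Y)$ and $Y$.

**Related works.** The closest work is [1], which treats the endpoint $c=\infty$. The endpoint $c=0$, the distribution-free optimality of the sign test, and calibration by sign flips are classical [2]. Our strategy of minimizing Fisher information over a class and using the score of the minimizer is Huber's [3].

Linear combinations of the sign test with rank tests have been optimized at given densities [4, 5]. Combinations of the mean and the median go back to Laplace; see [6, 7]. These works concern i.i.d. location models. For heteroscedastic Gaussian data with a common *mean*, minimax estimation rates are known up to logarithmic factors in the subset-of-signals model [8], and they are attained by treating the scales as draws from a mixing law [9]. Here the common parameter is the standardized shift, and we obtain the exact constant.

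Theorem 3 below is a multiplicative counterpart of a familiar fact. In additive Gaussian noise, the Gaussian input is the unique hardest one of a given variance, because its conditional mean is linear [10, Proposition 15]. Our extremal law belongs to a known family, whose moments are products of values of a Bernstein function [11, 12]. The Poisson construction we use for it is a special case of [13, Theorem 1.2]. To our knowledge, its regression property and its role in testing are new.

Sec. 2 sets up the problem. Sec. 3 states and proves the results, and Sec. 4 evaluates them numerically. The lemmas are proved in the supplemental materials.

## 2 PROBLEM FORMULATION

As in [1], we observe independent variables
$$X_i^A\sim\mathcal N(\nu_i,\rho_i\mu_i^2),\qquad X_i^B\sim\mathcal N\bigl(\nu_i+\delta\mu_i,(1-\rho_i)\mu_i^2\bigr),\qquad i=1,\dots,n.$$
The nuisance parameter $\gamma$ consists of all $\nu_i\in\mathbb R$, $\rho_i\in[0,1]$ and $\mu_i>0$. The differences are $Y_i=X_i^B-X_i^A=\mu_i(Z_i+\delta)$, with $Z_i$ i.i.d. standard normal.

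For a positive vector $\mathbf x\in\mathbb R^n$, let $\bar x$ be its average and $\|\mathbf x\|$ its Euclidean norm, and let
$$c_v(\mathbf x)=\frac{\|\mathbf x\|^2}{n\bar x^2}-1.$$
Fix $\alpha\in(0,1)$. For $c\in[0,\infty]$ and $\delta>0$, the one-sided maximin power is
$$\beta_n^*(c,\delta)=\sup_\phi\ \inf_{\gamma:\,c_v(\boldsymbol\mu)\le c}\mathbb E_{\delta,\gamma}[\phi]\qquad\text{s.t.}\quad\sup_{\gamma:\,c_v(\boldsymbol\mu)\le c}\mathbb E_{0,\gamma}[\phi]\le\alpha.\tag{3}$$
Here $\phi(\mathbf X^A,\mathbf X^B)$ ranges over all Borel tests with values in $[0,1]$, and it may depend on $c$ and $\delta$. In the two-sided case the infimum also runs over the shifts $\pm\delta$.

Let $Q$ be the standard normal tail function, and define $z$ and $\Pi$ by
$$\begin{aligned}\text{one-sided:}\quad&Q(z)=\alpha,&&\Pi(h)=Q(z-h),\\ \text{two-sided:}\quad&Q(z)=\alpha/2,&&\Pi(h)=Q(z-h)+Q(z+h).\end{aligned}$$
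A test has *efficiency* $J$ if its power at $\delta=h/\sqrt n$ tends to $\Pi(h\sqrt J)$. Thus a test that knows the scales can reach efficiency 1.

Throughout we write
$$\kappa=\mathbb E|Z|=\sqrt{2/\pi},\qquad v=\operatorname{Var}|Z|=1-\kappa^2,\qquad\epsilon=n^{-1/4}.$$
Then $\lambda(c)=v/(v+c)$, $J(c)=\kappa^2+v\lambda(c)$ and $\pi/2-1=v/\kappa^2$. The letter $C$ denotes finite constants that depend only on $\alpha$. By enlarging $C$, we may assume in all proofs that $n$ is large.

We will use the bound
$$\Pi(hx)-\Pi(hy)\le C(x-y)_+\qquad\text{for all }h,y\ge0,\ x\ge\kappa.\tag{4}$$
For $y\ge\kappa/2$ it holds because $s\Pi'(s)$ is nonnegative and bounded on $[0,\infty)$. For $y<\kappa/2$ it holds because the left side is at most 1.

## 3 OPTIMALITY OF THE MIXED TEST

A bound on $c_v$ still allows one scale to be of order $\sqrt n$ times the others. We therefore clip the largest magnitudes before forming (2).

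Let $k=\lceil\sqrt n\rceil$, let $\tau$ be the $k$-th largest of the $|Y_i|$, and define
$$R_i=\min(|Y_i|,\tau),\qquad\hat\lambda=\min\Bigl\{1,\frac{\pi/2-1}{c_v(\mathbf R)}\Bigr\},\qquad w_i=1-\hat\lambda+\hat\lambda\frac{R_i}{\bar R},\tag{5}$$
with $\hat\lambda=1$ if $c_v(\mathbf R)=0$. Let $S_i=\operatorname{sgn}(Y_i)$ and $T=\sum_iw_iS_i$. The *mixed test* $\phi^{\rm mix}$ is
$$\text{one-sided: }\ \mathbb I_{\{T>d\}}+p\,\mathbb I_{\{T=d\}},\qquad\qquad\text{two-sided: }\ \mathbb I_{\{|T|>d\}}+p\,\mathbb I_{\{|T|=d\}}.$$
The quantile $d$ and the number $p\in[0,1]$ are chosen to give rejection probability $\alpha$ when $\mathbf w$ is held fixed and the $S_i$ are independent fair signs. The test uses neither $c$ nor $\delta$.

**Theorem 2.** *In both the one-sided and the two-sided case, there is a constant $C$, depending only on $\alpha$, such that the following hold for all $n\ge1$ and $\delta>0$.*

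*(a) For every $c\in[0,\infty]$,*
$$\beta_n^*(c,\delta)\le\Pi\bigl(\delta\sqrt{nJ(c)}\bigr)+Cn^{-1/4}.$$

*(b) For every $\gamma$, the mixed test has size exactly $\alpha$, and*
$$\mathbb E_{\delta,\gamma}[\phi^{\rm mix}]\ge\Pi\Bigl(\delta\sqrt{nJ(c_v(\boldsymbol\mu))}\Bigr)-Cn^{-1/4}.$$
*The two-sided test has the same power at $-\delta$ as at $\delta$.*

Since $J$ is decreasing, the two parts give
$$\sup_{c\in[0,\infty],\ \delta>0}\Bigl|\beta_n^*(c,\delta)-\Pi\bigl(\delta\sqrt{nJ(c)}\bigr)\Bigr|\le Cn^{-1/4}.$$
They also show that the mixed test is within $2Cn^{-1/4}$ of optimal in every problem (3) simultaneously. We do not claim that the exponent $1/4$ is sharp.

We first find the least favorable scales and then prove the two parts in turn.

### 3.1 Least Favorable Scales

Let $\mu$ have law $G$ on $(0,\infty)$, and let $Z\sim\mathcal N(0,1)$ be independent of it. Put $Y=\mu Z$ and
$$\psi(Y)=\mathbb E[Z\mid Y],\qquad I(G)=\mathbb E[\psi(Y)^2].$$
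These are the score and the Fisher information at $\delta=0$ of the observation $\mu(Z+\delta)$. Rescaling $\mu$ does not change $I(G)$.

Let $\Theta$ be uniform on $(0,\pi/2)$, and write $b(s)=\mathbb E[\cos^s\Theta]$.

**Theorem 3.** *Let $c\in[0,\infty)$ and $\lambda=\lambda(c)$. If $\operatorname{Var}\mu=c\,(\mathbb E\mu)^2<\infty$, then*
$$I(G)\ge J(c).$$
*Up to scale, exactly one such law attains equality. It is the law $G_c$ on $(0,1]$ with moments*
$$\mathbb E[\mu^\ell]=\prod_{j=0}^{\ell-1}\bigl(1-(1-\lambda)b(j)\bigr),\qquad\ell=1,2,\dots\tag{6}$$
*Under $G_c$,*
$$\psi(Y)=\kappa\Bigl[(1-\lambda)\operatorname{sgn}(Y)+\lambda\frac{Y}{\mathbb E|Y|}\Bigr].\tag{7}$$

*Proof.* Write $U=|Z|$, $q=1-\lambda$ and $M(s)=\mathbb E[\mu^s]$.

**Step 1: the inequality.** The sign of $Z$ is independent of $(\mu,U)$. Hence $\psi(Y)=\operatorname{sgn}(Y)\,m(|Y|)$, where $m(|Y|)=\mathbb E[U\mid|Y|]$, and
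$$I(G)=\kappa^2+\operatorname{Var}m(|Y|).$$
Rescale so that $\mathbb E\mu=\lambda$. Then
$$\mathbb E|Y|=\lambda\kappa,\qquad\operatorname{Cov}(U,|Y|)=\lambda v,\qquad\operatorname{Var}|Y|=\lambda^2(v+c)=\lambda v.$$
So the $L^2$ projection of $m(|Y|)$ onto the affine functions of $|Y|$ is $q\kappa+|Y|$, and it has variance $\lambda v$. By Pythagoras,
$$I(G)=J(c)+\mathbb E\bigl[(m(|Y|)-q\kappa-|Y|)^2\bigr].$$
This proves the inequality. Equality holds if and only if
$$m(|Y|)=q\kappa+|Y|\quad\text{a.s.},\tag{8}$$
which is the same as (7).

**Step 2: a recursion, and uniqueness.** Let $u(s)=\mathbb E[U^s]=2^{s/2}\Gamma(\frac{s+1}2)/\sqrt\pi$. Then
$$\frac{\kappa\,u(s)}{u(s+1)}=\frac{\Gamma(\frac{s+1}2)}{\sqrt\pi\,\Gamma(\frac s2+1)}=b(s).$$
For bounded $\mu$ and $s\ge0$, it follows that
$$\mathbb E\bigl[(U-q\kappa-|Y|)\,|Y|^s\bigr]=u(s+1)\bigl[(1-qb(s))M(s)-M(s+1)\bigr].\tag{9}$$

Suppose (8) holds. Then $|Y|\le m(|Y|)$, so Jensen's inequality gives $M(s)u(s)\le u(s)$ for all $s\ge1$. Hence $\mu\le1$ a.s. By (8) the left side of (9) vanishes, so
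$$M(s+1)=(1-qb(s))\,M(s),\qquad s\ge0.\tag{10}$$
This gives the moments (6), and they determine a law on $[0,1]$.

Conversely, suppose a law on $(0,1]$ satisfies (10). Since $b(0)=1$ and $b(1)=\kappa^2$,
$$M(1)=\lambda,\qquad M(2)=\lambda(1-q\kappa^2)=\lambda^2(1+c).\tag{11}$$
So the law has the required mean and variance. Consider the two finite measures on $\mathbb R$ given by
$$E\mapsto\mathbb E\bigl[U;\ \log|Y|\in E\bigr],\qquad E\mapsto\mathbb E\bigl[q\kappa+|Y|;\ \log|Y|\in E\bigr].$$
By (9), their moment generating functions are finite and equal on $[0,\infty)$. The measures therefore coincide, which is (8).

**Step 3: existence.** It remains to find a law on $(0,1]$ that satisfies (10). Let $\Theta_1,\Theta_2,\dots$ be i.i.d. copies of $\Theta$, and define a measure on $(0,1)$ by
$$\Lambda=\sum_{\ell\ge1}\frac{q^\ell}{\ell}\operatorname{Law}(\cos\Theta_1\cdots\cos\Theta_\ell).$$
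It is finite because $q<1$, and $\int x^s\,\Lambda(dx)=-\log(1-qb(s))$.

Let $\mu$ be the product of all points of a Poisson process on $(0,1)$ with intensity $\Lambda(dx)/(1-x)$. An empty product equals 1. Since $\min(1,-\log x)\le2(1-x)$, Campbell's theorem shows that $-\log\mu<\infty$ a.s. and that
$$M(s)=\exp\Bigl(-\int\frac{1-x^s}{1-x}\,\Lambda(dx)\Bigr).\tag{12}$$
Hence $M(s+1)/M(s)=\exp\bigl(-\int x^s\,\Lambda(dx)\bigr)=1-qb(s)$, as required. ∎

**Remark 4.** The form of (2) is forced. For odd square-integrable $g$, the Pitman efficiency of $\sum_ig(Y_i)$ is $(\mathbb E[g\psi])^2/\mathbb E[g^2]$. By Cauchy–Schwarz, this reaches $J(c)$ under $G_c$ only if $g$ is proportional to (7).

**Remark 5.** The intuition for the sign test in [1] uses truncations of the improper prior $d\mu/\mu$. The laws $G_c$ lead from the point mass $G_0$ toward that prior. Indeed, for fixed $s\ge0$, (10) gives
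$$M(\lambda s)=\frac{M(1+\lambda s)}{M(1)}\cdot\frac{\lambda}{1-qb(\lambda s)}.$$
By (12) and $-x\log x\le\sqrt x\,(1-x)$, the first factor lies between $(1-b(1/2))^{\lambda s}$ and 1. Since $b'(0)=-\log2$, we get $M(\lambda s)\to1/(1+s\log2)$ as $c\to\infty$. Thus $-\lambda\log\mu$ converges to the exponential law with mean $\log2$. This is also its law under the density proportional to $\mu^{-1+\lambda/\log2}$ on $(0,1)$.

### 3.2 Upper Bound for All Tests

*Proof of Theorem 2(a).* If $\delta>n^{-3/8}$, then $\Pi(\delta\sqrt{nJ(c)})\ge\Pi(\kappa n^{1/8})\ge1-C\epsilon$, and there is nothing to prove. Assume $\delta\le n^{-3/8}$.

Let $\phi$ be feasible in (3). As in [1, Lemma 4], we restrict attention to $\nu_i=\rho_i=0$. Then $\mathbf X^A=0$, and $\phi$ is a function of $\mathbf Y$.

**Step 1:** We draw the scales from a least favorable law slightly inside the constraint. Define $c'\in[0,\infty)$ by
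$$\frac1{1+c'}=\min\Bigl\{1,\frac1{1+c}+\epsilon\Bigr\}.$$

**Lemma 6.** *We have $J(c')\le J(c)+\epsilon$. If $\mu_1,\dots,\mu_n$ are i.i.d. from $G_{c'}$, then $\mathbb P(c_v(\boldsymbol\mu)>c)\le C\epsilon$.*

Write $\mathbb E^G_\delta$ for the expectation when the scales are i.i.d. from $G$, and take $G=G_{c'}$. By Lemma 6, $\mathbb E_0^G[\phi]\le\alpha+C\epsilon$, and the worst-case power of $\phi$ is at most $\mathbb E_\delta^G[\phi]+C\epsilon$. In the two-sided case the last bound also holds with $-\delta$ in place of $\delta$.

**Step 2:** With i.i.d. scales, the Fisher information limits the power, uniformly in $G$.

**Lemma 7.** *For every law $G$ on $(0,\infty)$, every $0<\delta\le n^{-3/8}$ and every test $\phi(\mathbf Y)$,*
$$\mathbb E_\delta^G[\phi]\le\Pi\bigl(\delta\sqrt{nI(G)}\bigr)+C\epsilon+C\bigl(\mathbb E_0^G[\phi]-\alpha\bigr)_+$$
*in the one-sided case. In the two-sided case the same bound holds for $\frac12(\mathbb E_\delta^G[\phi]+\mathbb E_{-\delta}^G[\phi])$.*

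Theorem 3 gives $I(G_{c'})=J(c')$. So the worst-case power of $\phi$ is at most $\Pi(\delta\sqrt{nJ(c')})+C\epsilon$. By Lemma 6 and (4), replacing $c'$ by $c$ costs at most another $C\epsilon$. ∎

### 3.3 Power of the Mixed Test

*Proof of Theorem 2(b).* The weights depend only on $|\mathbf Y|$. Under the null hypothesis the signs are independent and fair given $|\mathbf Y|$, so the size is exactly $\alpha$. The two-sided test is invariant under $\mathbf Y\mapsto-\mathbf Y$, so its power is even in $\delta$.

The power is governed by how well the weights align with the unobserved standardized magnitudes. Put
$$U_i=\frac{|Y_i|}{\mu_i},\qquad K=\frac{\sum_iw_iU_i}{\sqrt n\,\|\mathbf w\|},\qquad c=c_v(\boldsymbol\mu).$$

**Step 1:** We bound $K$ deterministically. Let $\hat J=\kappa^2+v\hat\lambda$. By (5), $\|\mathbf w\|^2/n=1+\hat\lambda^2c_v(\mathbf R)\le1+\hat\lambda v/\kappa^2$, and the largest weight occurs at least $k$ times. Thus
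$$w_i\ge0,\qquad\sum_iw_i=n,\qquad n\le\|\mathbf w\|^2\le\frac{n\hat J}{\kappa^2}\le\frac{\pi n}2,\qquad\max_i\frac{w_i}{\|\mathbf w\|}\le\epsilon.\tag{13}$$
Let $D=\sum_i(1-\kappa U_i)R_i$, so that $\sum_iU_iR_i=(n\bar R-D)/\kappa$. Since $(1-\hat\lambda)\kappa+\hat\lambda/\kappa=\hat J/\kappa$, we have
$$\sum_iw_iU_i=\frac{n\hat J}\kappa+n(1-\hat\lambda)(\bar U-\kappa)-\frac{\hat\lambda D}{\kappa\bar R}.$$
Also $\hat\lambda\|\mathbf R\|/\bar R\le\|\mathbf w\|$, because $0\le\hat\lambda R_i/\bar R\le w_i$. Dividing by $\sqrt n\,\|\mathbf w\|$ and using (13) gives
$$K\ge\sqrt{\hat J}-|\bar U-\kappa|-\frac{D_+}{\kappa\sqrt n\,\|\mathbf R\|}.\tag{14}$$

**Step 2:** We control the random terms in (14) under the null hypothesis. The estimate $\hat\lambda$ need not be close to $\lambda(c)$, because clipping may remove much of the heterogeneity. Only a one-sided bound is needed.

**Lemma 8.** *For every $\gamma$,*
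$$\text{(i)}\ \ \mathbb E_{0,\gamma}\bigl[(\lambda(c)-\hat\lambda)_+\bigr]\le C\epsilon,\qquad\qquad\text{(ii)}\ \ \mathbb E_{0,\gamma}\Bigl[\frac{D_+}{\sqrt n\,\|\mathbf R\|}\Bigr]\le C\epsilon.$$

We have $\sqrt{J(c)}-\sqrt{\hat J}\le(\lambda(c)-\hat\lambda)_+$ and $\mathbb E_{0,\gamma}|\bar U-\kappa|\le n^{-1/2}$. Hence (14) and Lemma 8 yield
$$\mathbb E_{0,\gamma}\bigl[(\sqrt{J(c)}-K)_+\bigr]\le C\epsilon.\tag{15}$$

**Step 3:** We convert (15) into a bound on the power.

**Lemma 9.** *If $0<\delta\le n^{-3/8}$ and $x\in[\kappa,1]$, then*
$$\mathbb E_{\delta,\gamma}[\phi^{\rm mix}]\ge\Pi(\sqrt n\,\delta x)-C\,\mathbb E_{0,\gamma}[(x-K)_+]-C\epsilon.$$
*If $\delta>n^{-3/8}$, then $\mathbb E_{\delta,\gamma}[\phi^{\rm mix}]\ge1-C\epsilon$.*

Taking $x=\sqrt{J(c)}$ completes the proof. ∎

**Remark 10.** The size calculation does not use normality. The mixed test is exact whenever the differences are independent, continuous and symmetric about zero.

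### 3.4 Comparison with the Sign Test and the Paired T-test

Suppose $c_v(\boldsymbol\mu)\to c<\infty$ and no single scale dominates, in the sense that $\max_i\mu_i/\|\boldsymbol\mu\|\to0$. The sign test and the paired t-test then have efficiencies $2/\pi$ and $1/(1+c)$ [1, Theorem 10]. From (1),
$$J(c)-\frac2\pi=\frac{v^2}{v+c},\qquad J(c)-\frac1{1+c}=\frac{\kappa^2c^2}{(1+c)(v+c)}.$$
So neither test is asymptotically maximin for any $0<c<\infty$, and neither is the rule that picks the better of the two with $c$ known.

The function $J(c)$ is decreasing, and $(1+c)J(c)=1+\kappa^2c^2/(v+c)$ is increasing. The ratio of $J(c)$ to the better classical efficiency is therefore largest at the crossing point $c=\pi/2-1$. There it equals $2\pi/(\pi+2)\approx1.22$, as in Example 1.

## 4 NUMERICAL ILLUSTRATION

Table 1 evaluates the limiting two-sided powers at $\alpha=0.05$ and $\delta=3/\sqrt n$, the level and effect size used in the experiments of [1]. The entries come from the formulas above and are not simulations. The last column is the limiting maximin power, which the mixed test guarantees in every row without knowing $c$.

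| $c$ | $\lambda(c)$ | $J(c)$ | Sign test | Paired t-test | Maximin |
|---|---|---|---|---|---|
| 0 | 1 | 1 | 0.668 | 0.851 | 0.851 |
| 0.25 | 0.592 | 0.852 | 0.668 | 0.765 | 0.791 |
| $\pi/2-1$ | 0.389 | 0.778 | 0.668 | 0.668 | 0.754 |
| 1 | 0.267 | 0.733 | 0.668 | 0.564 | 0.729 |
| 2 | 0.154 | 0.692 | 0.668 | 0.410 | 0.704 |
| 5 | 0.068 | 0.661 | 0.668 | 0.232 | 0.684 |

*Table 1: Optimal weight, maximin efficiency and limiting powers.*

---

# Supplemental Materials

## 1 Proofs of Lemmas

We use the Berry–Esseen theorem in the following form. Let $\xi_1,\dots,\xi_n$ be independent with total variance $\sigma^2>0$. Then the Kolmogorov distance from $\sum_i\xi_i$ to the normal law with the same mean and variance is at most $\sigma^{-3}\sum_i\mathbb E|\xi_i-\mathbb E\xi_i|^3$.

### 1.1 Proof of Lemma 6

As a function of $y=1/(1+c)\in[0,1]$, we have $J=\kappa^2+v^2y/(1-\kappa^2y)$. Its derivative is $v^2/(1-\kappa^2y)^2\le1$. This proves the first claim.

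If $c'=0$, all scales equal 1 and the second claim is trivial. Otherwise let $a=M(1)/M(2)$, with moments taken under $G_{c'}$. By (11), $a\le1/v$. Completing the square gives
$$\frac1{1+c_v(\boldsymbol\mu)}=\frac{\bar\mu^2}{\|\boldsymbol\mu\|^2/n}\ge\frac1n\sum_i(2a\mu_i-a^2\mu_i^2).$$
The summands are i.i.d., and they are bounded by an absolute constant because $\mu_i\le1$. Their mean is
$$\frac{M(1)^2}{M(2)}=\frac1{1+c'}=\frac1{1+c}+\epsilon.$$
By Chebyshev's inequality, $\mathbb P(c_v(\boldsymbol\mu)>c)\le C/(n\epsilon^2)\le C\epsilon$. ∎

### 1.2 Proof of Lemma 7

Let $P_\delta$ be the law of $\mu(Z+\delta)$, and allow any $|\delta|\le n^{-3/8}$. Unmarked expectations and norms are taken at $\delta=0$. Write $I=I(G)$. Since $\mathbb E|\psi|=\kappa$, we have $\kappa^2\le I\le1$.

**We first pass to an exponential family.** The likelihood ratio $dP_\delta/dP_0$ is
$$L=\mathbb E\bigl[e^{\delta Z-\delta^2/2}\mid Y\bigr].$$
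Define $\tilde P_\delta$ by $d\tilde P_\delta/dP_0=\tilde L=e^{\delta\psi}/\mathbb E[e^{\delta\psi}]$. Jensen's inequality gives $1\le\mathbb E[e^{\delta\psi}]\le e^{\delta^2/2}$, and $\mathbb E[e^{s|\psi|}]\le\mathbb E[e^{s|Z|}]$ for $s\ge0$. Conditional expectation is a contraction in $L^4$, so Taylor's formula gives, uniformly in $G$,
$$\|L-1-\delta\psi\|_4\le C\delta^2,\qquad\|\tilde L-1-\delta\psi\|_4\le C\delta^2,\qquad\|1/\tilde L\|_2\le C.\tag{16}$$
The squared Hellinger distance between $P_\delta$ and $\tilde P_\delta$ is therefore at most
$$\mathbb E\bigl[(L-\tilde L)^2/\tilde L\bigr]\le\|L-\tilde L\|_4^2\,\|1/\tilde L\|_2\le C\delta^4.$$
Squared Hellinger distance is subadditive over products. So $P_\delta^n$ and $\tilde P_\delta^n$ are within $C\sqrt n\,\delta^2\le C\epsilon$ in total variation, and it suffices to bound the power under $\tilde P^n_\delta$.

**We next apply the Neyman–Pearson lemma.** By (16), under $\tilde P_\delta$ the variable $\psi$ has mean $\delta I+O(\delta^2)$, variance $I+O(|\delta|)$ and a bounded third absolute moment. Put $H=\sum_i\psi(Y_i)/\sqrt{nI}$. By Berry–Esseen, its law under $\tilde P_\delta^n$ is within Kolmogorov distance
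$$C\bigl(n^{-1/2}+|\delta|+\sqrt n\,\delta^2\bigr)\le C\epsilon$$
of $\mathcal N(\delta\sqrt{nI},1)$. This includes the case $\delta=0$.

Now take $\delta>0$, and let $\xi=\epsilon+(\mathbb E_0^G[\phi]-\alpha)_+$. We may assume that $\xi$ is below a small constant depending on $\alpha$, since otherwise the lemma is trivial. For a suitable $C_1=C_1(\alpha)$, the test $\mathbb I_{\{H>z-C_1\xi\}}$ has size at least $\alpha+\xi\ge\mathbb E_0^G[\phi]$. The likelihood ratio $d\tilde P_\delta^n/dP_0^n$ is increasing in $H$, so this test is at least as powerful as $\phi$. Its power is at most $\Pi(\delta\sqrt{nI})+C\xi$.

In the two-sided case, the likelihood ratio of $\frac12(\tilde P_\delta^n+\tilde P_{-\delta}^n)$ is proportional to $\cosh(\delta\sqrt{nI}\,H)$, because $\psi$ has a symmetric law. The same argument applies with $|H|$ in place of $H$. ∎

### 1.3 Proof of Lemma 8

Under the null hypothesis the $U_i$ are i.i.d. copies of $|Z|$. Note that $k^{-1/2}\le\epsilon$ and $\sqrt{k/n}\le2\epsilon$. Also, $\mathbf R$ differs from $|\mathbf Y|$ in fewer than $k$ coordinates.

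**Proving (i).** Put $\sigma=\|\boldsymbol\mu\|$ and
$$\tau_0=\sigma\sqrt{2/k},\qquad V=\sum_i\min(|Y_i|,\tau_0)^2,\qquad\eta=(V/\sigma^2-1)_+.$$
Then $\mathbb EV\le\sigma^2$ and $\operatorname{Var}V\le\tau_0^2\sigma^2=2\sigma^4/k$, so $\mathbb E\eta\le\sqrt{2/k}$. If $\eta<1$, then $V<k\tau_0^2$, so fewer than $k$ magnitudes reach $\tau_0$. In that case $\tau<\tau_0$, and
$$\|\mathbf R\|\le\sqrt V\le(1+\eta)\sigma.\tag{17}$$

By Cauchy–Schwarz, $\sum_iR_i\ge\sum_i|Y_i|-\sqrt k\,\|\mathbf Y\|$. Thus
$$\sum_iR_i\ge\kappa\sum_i\mu_i-\sqrt n\,\sigma\zeta,\qquad\text{where}\quad\zeta=\frac{|\sum_i\mu_i(U_i-\kappa)|+\sqrt k\,\|\mathbf Y\|}{\sqrt n\,\sigma}.\tag{18}$$
Here $\mathbb E\zeta\le(1+\sqrt k)/\sqrt n$.

Write $r(\mathbf x)=\sum_ix_i/(\sqrt n\,\|\mathbf x\|)=(1+c_v(\mathbf x))^{-1/2}\le1$. When $\eta<1$, (17) and (18) give $(1+\eta)\,r(\mathbf R)\ge\kappa r(\boldsymbol\mu)-\zeta$, and hence
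$$r(\mathbf R)\ge\kappa r(\boldsymbol\mu)-\zeta-\eta.$$
When $\eta\ge1$, this inequality is trivial.

Finally, define $g$ on $[0,1]$ by
$$g(y)=\frac{v\,y^2}{\kappa^2(1-y^2)}\ \text{ for }y\le\kappa,\qquad g(y)=1\ \text{ for }y\ge\kappa.$$
This function is nondecreasing and Lipschitz. It satisfies $g(r(\mathbf R))=\hat\lambda$ and $g(\kappa r(\boldsymbol\mu))=\lambda(c)$. So $(\lambda(c)-\hat\lambda)_+\le C(\zeta+\eta)$, and (i) follows.

**Proving (ii).** Relabel so that $\mu_1\ge\dots\ge\mu_n$. We may assume $n>4k$. Put $s^2=\sum_{i>4k}\mu_i^2$. We first show that
$$\mathbb P(\|\mathbf R\|<s/2)\le C/k.\tag{19}$$

We have $\mathbb P(U_i>1)>0.3$. By Chebyshev's inequality, outside an event of probability $C/k$, at least $k$ of $U_1,\dots,U_{4k}$ exceed 1. Then $\tau\ge\mu_{4k}$, and consequently
$$\|\mathbf R\|^2\ge k\mu_{4k}^2\qquad\text{and}\qquad\|\mathbf R\|^2\ge W:=\sum_{i>4k}\mu_i^2\,\mathbb I_{\{U_i>1\}}.$$
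If $s^2\le k\mu_{4k}^2$, the first bound gives (19). Otherwise $\operatorname{Var}W\le\mu_{4k}^2s^2\le s^4/k$, while $\mathbb EW\ge0.3s^2$. Then $\mathbb P(W<s^2/4)\le C/k$, and the second bound gives (19).

Next, split $D$ as
$$D=\sum_{i\le4k}(1-\kappa U_i)R_i+\sum_{i>4k}\mu_i(U_i-\kappa U_i^2)+\sum_{i>4k}(\kappa U_i-1)(|Y_i|-R_i).$$
The first sum is at most $2\sqrt k\,\|\mathbf R\|$. The third has fewer than $k$ nonzero terms, and its $i$-th term is at most $\mu_iU_i^2$. Hence $D_+\le2\sqrt k\,\|\mathbf R\|+F$, where
$$F=\Bigl|\sum_{i>4k}\mu_i(U_i-\kappa U_i^2)\Bigr|+\sqrt k\,\Bigl(\sum_{i>4k}\mu_i^2U_i^4\Bigr)^{1/2}.$$
Since $\mathbb E[U_i-\kappa U_i^2]=0$, we have $\mathbb EF\le C\sqrt k\,s$.

On the event in (19) we use instead $D_+\le\sum_iR_i\le\sqrt n\,\|\mathbf R\|$. Altogether,
$$\mathbb E\Bigl[\frac{D_+}{\sqrt n\,\|\mathbf R\|}\Bigr]\le2\sqrt{\frac kn}+\frac{2\,\mathbb EF}{\sqrt n\,s}+\frac Ck\le C\epsilon.\qquad∎$$

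### 1.4 Proof of Lemma 9

Condition on $|\mathbf Y|$, and put $T'=T/\|\mathbf w\|$. With fair signs, Berry–Esseen and (13) place $T'$ within Kolmogorov distance $\epsilon$ of $\mathcal N(0,1)$. Hence the critical value satisfies
$$d/\|\mathbf w\|\le z+C\epsilon.\tag{20}$$
Under the alternative, the signs are conditionally independent with means $\tanh(\delta U_i)$. So $T'$ has conditional mean and variance
$$\Delta=\sum_i\frac{w_i}{\|\mathbf w\|}\tanh(\delta U_i)\qquad\text{and}\qquad1-\sum_i\frac{w_i^2}{\|\mathbf w\|^2}\tanh^2(\delta U_i).$$

**The case $\delta\le n^{-3/8}$.** Let $h=\sqrt n\,\delta$, and let $E$ be the event $\{\max_iU_i\le n^{1/8}\}$. On $E$ we have $\delta U_i\le\epsilon$ for all $i$. The conditional variance then lies in $[1-\epsilon^2,1]$, and $\tanh y\ge y-y^3$ gives $\Delta\ge(1-\epsilon^2)hK$. By Berry–Esseen, (20) and (4), the conditional power on $E$ is at least
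$$\Pi(\Delta)-C\epsilon\ \ge\ \Pi(hx)-C(x-K)_+-C\epsilon.$$
Therefore
$$\mathbb E_{\delta,\gamma}[\phi^{\rm mix}]\ge\Pi(hx)-C\,\mathbb E_{\delta,\gamma}[(x-K)_+]-\mathbb P_{\delta,\gamma}(E^c)-C\epsilon.\tag{21}$$

Both $(x-K)_+$ and $\mathbb I_{E^c}$ are functions of $(U_1,\dots,U_n)$ with values in $[0,1]$. The density of $|Z+\delta|$ relative to that of $|Z|$ is $y\mapsto e^{-\delta^2/2}\cosh(\delta y)$, and its second moment is $\cosh(\delta^2)$. So the $\chi^2$-divergence of the law of $(U_1,\dots,U_n)$ from its null law is
$$\cosh(\delta^2)^n-1\le e^{n\delta^4/2}-1\le C\epsilon^2.$$
The total variation distance is thus at most $C\epsilon$. At that cost we may compute the expectation and the probability on the right of (21) under the null. There $\mathbb P_{0,\gamma}(E^c)\le2nQ(n^{1/8})\le C\epsilon$. This proves the first claim.

**The case $\delta>n^{-3/8}$.** For every $\delta$ we have $\mathbb P(U_i\le0.1)\le0.2/\sqrt{2\pi}<0.08$. So, outside an event of probability $C/n$, at most $n/10$ indices have $U_i\le0.1$. By Cauchy–Schwarz and (13), their weights sum to at most $n\sqrt{\pi/20}<0.4n$. Hence
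$$\Delta\ge\frac{0.6\,n\tanh(\delta/10)}{\sqrt{\pi n/2}}\ge\frac{n^{1/8}}{C}.$$
The conditional variance of $T'$ is at most 1. By (20) and Chebyshev's inequality, the conditional probability that $T\le d$ is at most $Cn^{-1/4}$. Both versions of the test reject when $T>d$, which proves the second claim. ∎
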